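# Safety Filters Without Contraction: Stability, Regret, and Exact Thresholds for Square Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of an observer-based control barrier function (CBF) filter, measured against an oracle filter that knows the current disturbance, has been bounded under the assumption that the oracle closed loop is a contraction. This paper asks when contraction of the *nominal* closed loop is enough. We consider discrete-time systems with square actuation, a polytopic safe set, and input limits that are inactive or aligned with a linear drift. Let $c$ be the Lipschitz constant of the nominal closed loop, let the actuation Gram matrix be constant with condition number $\kappa$, and put $\gamma=(\kappa-1)/(\kappa+1)$. For a time-invariant nominal controller, $c^2+\gamma^2<1$ gives a regret bound that is affine in the certified disturbance variation, for any barrier retention factors in $(0,1)$. An extension covers state-dependent actuation and slowly varying controllers. For arbitrarily varying controllers, such a bound holds if the barriers share one retention factor $\alpha$ and $c^2+\big(\tfrac{\alpha+\gamma}{1+\alpha\gamma}\big)^2<1$. In dimension at least two and with inactive input limits, both conditions are exact in the worst case over safe sets, controllers, and costs. When they fail, a constant disturbance and an arbitrarily small initial estimation error can cause linear regret.

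## I. Introduction

A safety filter changes a nominal input as little as possible subject to barrier inequalities [1], [2]. Its appeal is that the nominal controller can be designed first and made safe afterward. However, the filtered system need not inherit the stability of the nominal one [3].

For continuous-time linear plants, the filtered dynamics have been analyzed for one affine barrier [4], [5] and for several [6]. The global exponential stability test in [6] requires a common quadratic Lyapunov function for all active sets, and therefore certifies contraction. The safe monotone flow of Allibhoy and Cortés [7] is a fully actuated continuous-time filter with one barrier gain. It has global stability guarantees under monotonicity and convexity, and it is contracting on polyhedra under strong monotonicity when the gain is large. Its discretization is not analyzed there.

Liu, Wu, Alan, Shi, and De Schutter [8] connect contraction to performance. They design two discrete-time filters driven by a disturbance observer and bound their regret against an oracle filter, provided the oracle closed loop contracts. For square actuation, a common retention factor $\alpha$, and inactive input limits, their general test is

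$$
(pc+\chi\alpha+\varepsilon_b)^2+\alpha^2<1. \tag{1}
$$

Here $p\ge1$ and $\chi\ge0$ measure the anisotropy of the actuation, and $\varepsilon_b$ measures its state dependence [8, Cor. 1]. For every $c>0$, this test fails when $\alpha$ is close to one, that is, when the filter approaches the boundary cautiously.

Does cautious filtering really endanger the regret guarantee, or does it only defeat the proof? The answer depends on whether the nominal controller varies with time. For square actuation and the input limits in Assumption 2, we make three contributions.

1. We prove exponential stability of the frozen oracle loop, and a regret bound, under a condition that is implied by $pc+\varepsilon_b<1$. The retention factors may be unequal and arbitrarily close to one, and no constraint qualification is needed. Variation of the nominal controller enters through its path length.
2. For a constant Gram matrix and common retention, we prove contraction in an explicit weighted norm when $(pc+\chi\alpha c)^2+\alpha^2<1$. This removes the path-length term.
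3. For a constant Gram matrix, inactive limits, and dimension at least two, we show that both conditions are exact in the worst case. Moreover, any two distinct retention factors can cause linear regret under a period-two reference, even with a deadbeat nominal controller.

The stability proof uses a variant of Fukushima's regularized gap function [9], which is also related to the Lyapunov functions in [7]. The new step is that this function decreases geometrically under the full discrete-time filter update, with unequal retention factors and a state-dependent metric. A gap between stability and incremental stability is familiar from multiplier theory [10]. Here we locate it exactly for barrier filters.

Section II introduces the model and states the stability results. Section III defines the regret. Section IV presents the analysis and the lower bounds, and Section V concludes. The proofs are in the appendices.

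## II. Preliminaries

### A. Notation

The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. We write $H_{\mathcal I}$ for the rows of $H$ indexed by $\mathcal I$, $A^\dagger$ for the pseudoinverse, $\mathbf 1$ for the all-ones vector, and $F^k$ for the $k$th iterate of $F$. The cone generated by the empty set is $\{0\}$.

### B. System Settings & Nominal Controller

Following [8], consider

$$
x_{t+1}=f_{\rm d}(x_t)+g(x_t)u_t+d_t ,
$$

with $x_t\in\mathbb R^n$, inputs in a compact polytope $\mathcal U=\{u:E_uu\le\mathbf 1\}$, and an exogenous disturbance in a compact set $\mathcal D$. The affine barriers $B_i(x)=b_i^\top x-s_i$, with $b_i\neq0$, define the safe set $\mathcal C=\{x:B_i(x)\ge0\text{ for all }i\}$. It is a compact polytope with nonempty interior. Barrier $i$ has a retention factor $\alpha_i\in(0,1)$. A nominal controller $\pi_t$ gives the nominal closed loop $\Phi_t=f_{\rm d}+g\pi_t$.

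**Assumption 1 (Square actuation and model bounds).** The matrix $g$ is square. On $\mathcal C$, the maps $f_{\rm d}$, $g$, $W=gg^\top$, and every $\Phi_t$ are Lipschitz with constants $L_f$, $L_g$, $L_W$, and $c$, respectively. Moreover, $0\prec\underline wI\preceq W(x)\preceq\bar wI$ and $\|\Phi_t(x)-x\|\le D$ on $\mathcal C$.

Define

$$
\kappa=\frac{\bar w}{\underline w},\qquad \gamma=\frac{\kappa-1}{\kappa+1},\qquad p=\frac1{\sqrt{1-\gamma^2}},\qquad \chi=\gamma p .
$$

These are the constants $p,\chi$ in (1). Given a disturbance estimate $\hat d$ and margins $r_i\ge0$, the filter applies the solution of the quadratic program (QP)

$$
\min_{u\in\mathcal U}\ \|u-\pi_t(x)+g(x)^{-1}\hat d\|^2
\quad\text{s.t.}\quad
B_i\big(f_{\rm d}(x)+g(x)u+\hat d\big)\ge\alpha_iB_i(x)+r_i\ \ \forall i. \tag{2}
$$

The oracle uses $\hat d=d_t$ and $r=0$. Its successor state is denoted by $F_t(x)$.

**Assumption 2 (Physical input limits).** One of the following holds.

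(a) Removing the constraint $u\in\mathcal U$ from (2) changes neither the oracle solution on $\mathcal C$ nor the solution of the applied robust filter along its trajectory.

(b) The matrix $g$ is constant and $f_{\rm d}(x)=Ax+f_0$. Every row $h_k^\top$ of $E_ug^{-1}$ satisfies $h_k^\top A=\alpha_k^uh_k^\top$ with $\alpha^u_k\in[0,1)$. Every safe state can be held: $g^{-1}(x-f_{\rm d}(x)-d)\in\mathcal U$ for all $x\in\mathcal C$ and $d\in\mathcal D$.

Case (b) permits active limits. An example is a set of leaky storage units whose power limits suffice to hold each safe charge level. In this case, input row $k$ is equivalent to $\tilde B_k(y)\ge\alpha_k^u\tilde B_k(x)$, where $y$ is the predicted successor and

$$
\tilde B_k(x)=\frac{1+h_k^\top(f_0+\hat d)}{1-\alpha_k^u}-h_k^\top x .
$$

For $\hat d=d_t$, the holding condition gives $\tilde B_k\ge0$ on $\mathcal C$. In case (b) we therefore append these functions to the list of barriers, with zero margins. Let $H$ stack the normals $b_i^\top$ of the resulting list, and let $\bar\alpha<1$ be its largest retention factor. Let $h_*>0$ be the least singular value over the nonempty independent row subsets of $H$.

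In both cases, changing variables from the input to the successor gives

$$
F_t(x)=\operatorname*{arg\,min}_y\big\{\|y-\Phi_t(x)\|^2_{W(x)^{-1}}:\ B_i(y)\ge\alpha_iB_i(x)\ \ \forall i\big\}. \tag{3}
$$

For $x\in\mathcal C$, the point $y=x$ is feasible and $F_t(x)\in\mathcal C$. The KKT conditions read

$$
F_t(x)=\Phi_t(x)+W(x)\mu_t(x),\qquad \mu_t(x)=\sum_i\lambda_ib_i , \tag{4}
$$

where $\lambda_i\ge0$ vanishes on inactive rows. The vector $\mu_t(x)$ is unique even if the multipliers are not. Complementarity gives

$$
\mu_t(x)^\top\big(x-F_t(x)\big)=\sum_i\lambda_i(1-\alpha_i)B_i(x)\ge0. \tag{5}
$$

Substituting (4) into (5) shows that $\|\mu_t(x)\|\le D/\underline w$. Let $\bar\mu$ be this or any other uniform bound on $\|\mu_t(x)\|$, and set

$$
c_W=c+L_W\bar\mu,\qquad \rho=\max\{pc_W,\sqrt{\bar\alpha}\}.
$$

For constant $W$ we take $L_W=0$, so that $c_W=c$.

**Theorem 1 (Stability for all retention factors).** Let Assumptions 1 and 2 hold, and suppose

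$$
c_W^2+\gamma^2<1,\quad\text{equivalently}\quad pc_W<1. \tag{6}
$$

Then each map $F_t$ has a unique fixed point $x_t^*\in\mathcal C$, and

$$
\|F_t^k(x)-x_t^*\|\le\frac{C_1\rho^k}{(1-\rho)^2}\,\|F_t(x)-x\|,\qquad x\in\mathcal C,\ k\ge0. \tag{7}
$$

The constant $C_1$ depends only on $H$ and $\kappa$.

Since $F_t$ is Lipschitz by Lemma 1 below, (7) gives global exponential stability on $\mathcal C$. If $W=I$ and $\bar\alpha\le c^2$, the filter keeps the nominal rate $c$.

**Theorem 2 (Contraction in a weighted norm).** Let Assumptions 1 and 2 hold with constant $W$. Let all retention factors, including any appended ones, equal $\alpha$. Suppose

$$
c^2+\zeta^2<1,\qquad \zeta=\frac{\alpha+\gamma}{1+\alpha\gamma}. \tag{8}
$$

Define

$$
M=\frac{(1-\zeta)\bar w}{1-\alpha}W^{-1},\qquad Q=M-\frac{1-\alpha^2}{2}M^2+\frac{1-\zeta^2}{2}I .
$$

Then $Q\succ0$, and for all $t$ and $x,x'\in\mathcal C$,

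$$
\|F_t(x')-F_t(x)\|_Q^2\le\|x'-x\|_Q^2-(1-c^2-\zeta^2)\|x'-x\|^2. \tag{9}
$$

The identity $\frac{1+\zeta}{1-\zeta}=\kappa\frac{1+\alpha}{1-\alpha}$ relates the two theorems. Retention does not enter the stability threshold. In the contraction threshold, it multiplies the condition number by $(1+\alpha)/(1-\alpha)$.

Table I compares the conditions with (1). The comparison for Theorem 1 extends to state-dependent $W$. In [8], $\varepsilon_b=pL_W\|H\|R_b/(\underline wh_*^2)$, where $R_b$ bounds the vector $\varrho$ with entries $\alpha B_i(x)-B_i(\Phi_t(x))$. For an independent set $\mathcal I$ supporting the multipliers, $\mu_t(x)=H_{\mathcal I}^\top(H_{\mathcal I}WH_{\mathcal I}^\top)^{-1}\varrho_{\mathcal I}$. Hence $\bar\mu=\|H\|R_b/(\underline wh_*^2)$ is admissible, and with this choice (6) becomes $pc+\varepsilon_b<1$.

**Table I.** Conditions for constant $W$, common retention, and inactive input limits.

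| Result | Condition | Range for $\kappa=4$, $\alpha=0.8$ |
|---|---|---|
| Contraction test (1) | $(pc+\chi\alpha)^2+\alpha^2<1$ | empty |
| Theorem 2 | $(pc+\chi\alpha c)^2+\alpha^2<1$ | $c<12/37$ |
| Theorem 1 | $pc<1$ | $c<4/5$ |

### C. Disturbance Observer and Robust Filters

The observer of [8] can be written as

$$
\hat d_{t+1}=\hat d_t+\Lambda\big(x_{t+1}-f_{\rm d}(x_t)-g(x_t)u_t-\hat d_t-s_{{\rm n},t}\big),
$$

where $0\prec\Lambda\prec I$ and $s_{{\rm n},t}$ is a computation error. Put $e_t=d_t-\hat d_t$ and $\theta=\|I-\Lambda\|$. Suppose bounds $E_0\ge\|e_0\|$ and $\omega_t\ge\|d_{t+1}-d_t\|+\|\Lambda s_{{\rm n},t}\|$ are given. The recursion $E_{t+1}=\theta E_t+\omega_t$ then yields

$$
\|e_t\|\le E_t,\qquad \sum_{t<T}E_t\le\frac{E_0+\Omega_T}{1-\theta},\qquad \Omega_T=\sum_{t<T}\omega_t. \tag{10}
$$

The baseline and robustified filters solve (2) with $\hat d=\hat d_t$. Their margins on the original barriers are, respectively,

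$$
r^{\rm b}_{i,t}=\|b_i\|E_t,\qquad r^{\rm r}_{i,t}=\frac{\|b_i\|\,\omega_t}{\alpha_i-\theta}.
$$

The robustified filter requires $\theta<\alpha_i$ and $\|b_i\|\|e_0\|\le(\alpha_i-\theta)B_i(x_0)$ for each original barrier. Both filters keep the state in $\mathcal C$ as long as their QPs are feasible [8, Props. 1 and 2].

## III. Problem Formulation

**Assumption 3 (Cost and feasibility).** The stage costs $\ell_t$ are Lipschitz on $\mathcal C\times\mathcal U$, uniformly in $t$. The applied robust filter starts at $x_0\in\mathcal C$, is initialized as in Section II-C, and has a feasible QP at every step.

For $j\in\{{\rm b},{\rm r}\}$, run the robust filter and the oracle from the same state under the same disturbances. The dynamic regret and the path length of the nominal controller are

$$
\operatorname{Reg}_j(T)=\sum_{t<T}\big[\ell_t(x_t^j,u_t^j)-\ell_t(x_t^{\rm o},u_t^{\rm o})\big],\qquad
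\Pi_T=\sum_{t<T}\max_{x\in\mathcal C}\|\pi_{t+1}(x)-\pi_t(x)\| .
$$

We say that a class of problems has the *sublinear regret property* if, for every problem in the class and for both filters, $\Omega_T=o(T)$ implies $\operatorname{Reg}_j(T)=o(T)$. The aim is to decide this property from $c$, $W$, and the retention factors.

## IV. Theoretical Analysis

### A. Perturbation Analysis of the Safety Filter

The robust loop is an additive perturbation of the oracle loop. The following lemma rests on the known Lipschitz dependence of a polyhedral projection on its right-hand side [11], [8, Prop. 3].

**Lemma 1 (Sensitivity).** Under Assumptions 1 and 2, there is a constant $L$ such that every $F_t$ is $L$-Lipschitz on $\mathcal C$ and

$$
\nu_t:=\max_{\mathcal C}\|F_{t+1}-F_t\|\le L\Big(\max_{\mathcal C}\|\pi_{t+1}-\pi_t\|+\omega_t\Big).
$$

Under Assumption 3, also $\|x^j_{t+1}-F_t(x_t^j)\|\le L(\|e_t\|+\|r_t^j\|)$.

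### B. Stability Analysis Without Contraction

In this subsection, fix $t$, drop it from the notation, and write $w_\Sigma=\underline w+\bar w$.

**Lemma 2 (Two-point estimates).** Let Assumptions 1 and 2 hold. For $x,x'\in\mathcal C$, put $y=F(x)$, $y'=F(x')$, $\mu=\mu(x)$, and $\mu'=\mu(x')$. Then

$$
\|y'-y\|^2\le p^2c_W^2\|x'-x\|^2+w_\Sigma(\mu'-\mu)^\top(y'-y), \tag{11}
$$

$$
\underline w\,\|\mu'-\mu\|\le\|y'-y\|+c_W\|x'-x\|. \tag{12}
$$

For two unrelated states, the last term in (11) can be positive, and this is what obstructs contraction. For two consecutive states, it can be absorbed into a storage function. Let $\sigma(x)\ge0$ denote the quantity in (5), and take $x'=y$. A row that is active at $x$ satisfies

$$
B_i(y)-B_i(y')\le(1-\alpha_i)B_i(y)=\alpha_i(1-\alpha_i)B_i(x).
$$

Multiplying by $\lambda_i$ and summing gives $(\mu'-\mu)^\top(y'-y)\le\bar\alpha\sigma(x)-\sigma(y)$. Therefore

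$$
V(F(x))\le\rho^2V(x),\qquad V(x)=\|F(x)-x\|^2+w_\Sigma\,\sigma(x). \tag{13}
$$

For $W=I$ and common retention, $V$ is a multiple of the regularized gap function [9] of the variational inequality defined by $x-\Phi(x)$ on $\mathcal C$.

When the equilibrium lies on the boundary, $\sigma$ can grow linearly with the distance to it. A direct perturbation of (13) would then bound the state error only by the square root of the perturbation. To obtain a linear bound, we subtract one common vector from all the $\mu(x_k)$ in a time window. This leaves (11) unchanged and gives the following estimate.

**Proposition 1 (Window estimate).** Let Assumptions 1 and 2 and condition (6) hold. For any $x_0,\dots,x_N\in\mathcal C$, put

$$
\Delta_k=F(x_k)-x_k,\qquad \epsilon_k=x_{k+1}-F(x_k),\qquad S=\sum_{k\le N}\|\Delta_k\|+\sum_{k<N}\|\epsilon_k\| .
$$

There is a constant $C_1$, depending only on $H$ and $\kappa$, such that

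$$
\|\Delta_k\|^2\le C_1S\Big(\rho^{2k}\|\Delta_0\|+\sum_{l<k}\|\epsilon_l\|\Big),\qquad 0\le k\le N. \tag{14}
$$

### C. Regret Analysis of Robust Safe Control

**Theorem 3 (Dynamic regret).** Let Assumptions 1–3 hold, and let $j\in\{{\rm b},{\rm r}\}$.

(i) If (6) holds, then
$$|\operatorname{Reg}_j(T)|\le C\,(1+E_0+\Omega_T+\Pi_T).$$

(ii) Under the hypotheses of Theorem 2,
$$|\operatorname{Reg}_j(T)|\le C\,(E_0+\Omega_T).$$

The constant $C$ depends only on the constraint data, the observer gain, and the bounds in the assumptions.

For a time-invariant controller, part (i) has the same dependence on $E_0$ and $\Omega_T$ as the bounds in [8], apart from an additive constant. It does not require the two trajectories to approach each other at every step. Instead, both track the same moving equilibrium $x_t^*$.

### D. Exactness of the Thresholds

**Theorem 4 (Linear regret).** Let $n\ge2$, let $W\succ0$ be constant with extreme eigenvalues $\underline w,\bar w$, and let $\alpha\neq\alpha'$ lie in $(0,1)$. Consider the following cases.

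| Case | Nominal controller and cost | Retention factors | $c_*$ |
|---|---|---|---|
| A | time invariant | all equal to $\alpha$ | $\sqrt{1-\gamma^2}$ |
| B | period two | all equal to $\alpha$ | $\sqrt{1-\zeta^2}$ |
| C | period two | one equal to $\alpha'$, the others to $\alpha$ | $0$ |

In each case and for every $c\ge c_*$, there is a problem satisfying Assumptions 1, 2(a), and 3 with a simplex as safe set, linear costs, a constant disturbance, and $\omega_t\equiv0$, for which the following holds. For every sufficiently small $E_0>0$, an initial error of norm $E_0$ in a fixed direction gives

$$
\lim_{T\to\infty}\frac{\operatorname{Reg}_j(T)}T>0,\qquad j\in\{{\rm b},{\rm r}\}.
$$

If $c>c_*$, this limit is bounded below by a positive constant independent of $E_0$.

The examples have $C^1$ data and linearly independent active rows, as required in [8]. Their estimation errors and margins decay exponentially. Theorems 3 and 4 together give the following characterization.

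**Corollary 1 (Exact conditions).** Fix $n\ge2$, $c\geq0$, a matrix $W$ as in Theorem 4, and a nonempty set $\mathsf A\subset(0,1)$. Consider all problems with these $c$ and $W$ that satisfy Assumptions 1, 2(a), and 3 and have retention factors in $\mathsf A$.

1. The subclass with time-invariant nominal controllers has the sublinear regret property if and only if $c^2+\gamma^2<1$. The same holds for the subclass with $\Pi_T=o(T)$.
2. The whole class has the property if and only if $\mathsf A$ consists of a single value $\alpha$ and $c^2+\big(\frac{\alpha+\gamma}{1+\alpha\gamma}\big)^2<1$.

Cases B and C with $c=c_*$ satisfy (6), and both their regret and their path length grow linearly. Hence $\Pi_T$ in Theorem 3(i) cannot be replaced by a sublinear function of $\Pi_T$. These examples are also not uniformly contractive in any norm, since the proof of Theorem 3(ii) would then bound their regret. No other choice of norm can therefore enlarge the range (8).

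## V. Conclusions and Future Work

For square actuation and the input limits considered here, the retention factors affect the constants in the regret bound of a slowly varying nominal controller, but not the threshold (6). Under arbitrary time variation and with a constant Gram matrix, a guarantee over all safe sets requires a common retention factor that satisfies (8).

These are worst-case statements, and a particular safe set may tolerate more. For state-dependent actuation, we have proved only that (6) is sufficient. Underactuation, general active input limits, and retention factors equal to one remain outside the analysis.

## Appendix A. Perturbation of the Safety Filter

**Proof of Lemma 1.** Let $\mathcal P_W(z,\beta)$ be the projection of $z$ onto $\{y:Hy\ge\beta\}$ in the norm $\|\cdot\|_{W^{-1}}$. For feasible right-hand sides,

$$
\|\mathcal P_W(z',\beta')-\mathcal P_W(z,\beta)\|\le\sqrt\kappa\,\big(\|z'-z\|+\|\beta'-\beta\|/h_*\big). \tag{15}
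$$

The dependence on $z$ follows from nonexpansiveness in the weighted norm. For $\beta$, we use the segment argument of [8]. Every right-hand side between $\beta$ and $\beta'$ is feasible. Each independent row set $\mathcal I$ supports a KKT solution on a closed subinterval of this segment, and these finitely many intervals cover it. On such an interval, the solution is affine in $\beta_{\mathcal I}$ with slope $W^{1/2}(H_{\mathcal I}W^{1/2})^\dagger$, whose norm is at most $\sqrt\kappa/h_*$. This proves (15).

Write the constraints in (3) as $Hy\ge\beta_t(x)$. The map $\beta_t$ is $\|H\|$-Lipschitz. By (4), for $x,x'\in\mathcal C$,

$$
F_t(x)=\mathcal P_{W(x')}\big(\Phi_t(x)+(W(x)-W(x'))\mu_t(x),\ \beta_t(x)\big).
$$

Thus (15) gives the Lipschitz constant $\sqrt\kappa(c_W+\|H\|/h_*)$ for $F_t$.

From time $t$ to $t+1$, the projected point changes by $g(x)(\pi_{t+1}(x)-\pi_t(x))$. The right-hand side changes only in case (b), and by at most $\|E_ug^{-1}\|\omega_t$. This bounds $\nu_t$.

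Finally, the robust successor is $\mathcal P_{W(x)}(\Phi_t(x),\beta')+e_t$. Here $\beta'$ differs from $\beta_t(x)$ by the margins and, in case (b), by $E_ug^{-1}e_t$ in the appended rows. Another application of (15) gives the last claim. $\square$

## Appendix B. Stability and Contraction Proofs

**Proof of Lemma 2.** Put $z=y'-y$. By (4),

$$
z=v+W(x')(\mu'-\mu),\qquad v=\Phi(x')-\Phi(x)+(W(x')-W(x))\mu ,
$$

and $\|v\|\le c_W\|x'-x\|$. This gives (12).

The matrix $X=w_\Sigma W(x')^{-1}$ has its spectrum in $[w_\Sigma/\bar w,\,w_\Sigma/\underline w]$. The sum and the product of these endpoints both equal $4p^2$. Hence $X^2\preceq4p^2(X-I)$, as in the usual proof of Kantorovich's inequality. Young's inequality now gives

$$
w_\Sigma(\mu'-\mu)^\top z=z^\top Xz-v^\top Xz\ge z^\top Xz-\frac{\|Xz\|^2}{4p^2}-p^2\|v\|^2\ge\|z\|^2-p^2\|v\|^2 ,
$$

which proves (11). $\square$

**Proof of Proposition 1.** Put $y_k=F(x_k)$ and $\mu_k=\mu(x_k)$. Let $\mathcal N_k$ be the cone generated by the normals active in (3) at $x_k$. We have

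$$
x_{k+1}-x_k=\Delta_k+\epsilon_k,\qquad y_{k+1}-y_k=\Delta_{k+1}+\epsilon_k .
$$

Since $c_W<1$, summing (12) gives $\|\mu_k-\mu_0\|\le2S/\underline w$ for all $k\le N$.

*A common shift.* Hoffman's theorem [12] states that for each matrix $G$ there is a constant $k_G$ with the following property. Whenever $\{v:Gv\le h\}$ is nonempty, the distance from any point to this set is at most $k_G$ times the largest constraint violation at that point.

For each of the finitely many cones generated by rows of $H$, fix a description $\{v:Gv\ge0\}$ with unit rows. Let $G_k$ describe $\mathcal N_k$. The conditions $\mu_k-\hat\mu\in\mathcal N_k$ for $0\le k\le N$ then read $G_k\hat\mu\le G_k\mu_k$. This system has the solution $\hat\mu=0$, and the point $\mu_0$ violates each row by at most $2S/\underline w$. Keep only the tightest copy of each repeated row. The coefficient matrix then belongs to a finite family determined by $H$, whatever the value of $N$.

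Consequently, there are a constant $k_1$, depending only on $H$, and a solution $\hat\mu$ with $\|\hat\mu-\mu_0\|\le2k_1S/\underline w$. The vectors $\tilde\mu_k=\mu_k-\hat\mu$ satisfy

$$
\tilde\mu_k\in\mathcal N_k,\qquad w_\Sigma\|\tilde\mu_k\|\le2(1+\kappa)(1+k_1)S. \tag{16}
$$

By Carathéodory's theorem, $\tilde\mu_k=\sum_i\lambda_{k,i}b_i$ with nonnegative coefficients supported on independent active rows. Thus $\sum_i\lambda_{k,i}\|b_i\|\le k_2\|\tilde\mu_k\|$, where $k_2$ depends only on $H$.

*Dissipation.* Define

$$
\sigma_k=-\tilde\mu_k^\top\Delta_k=\sum_i\lambda_{k,i}(1-\alpha_i)B_i(x_k)\ge0,\qquad V_k=\|\Delta_k\|^2+w_\Sigma\sigma_k .
$$

A row that is active at $x_k$ satisfies

$$
B_i(y_k)-B_i(y_{k+1})\le\alpha_i\big(B_i(x_k)-B_i(x_{k+1})\big)=\alpha_i\big((1-\alpha_i)B_i(x_k)-b_i^\top\epsilon_k\big).
$$

Multiplying by $\lambda_{k,i}$ and summing gives $-\tilde\mu_k^\top(y_{k+1}-y_k)\le\bar\alpha\sigma_k+k_2\|\tilde\mu_k\|\|\epsilon_k\|$. Also, $\tilde\mu_{k+1}^\top(y_{k+1}-y_k)\le-\sigma_{k+1}+\|\tilde\mu_{k+1}\|\|\epsilon_k\|$. Because $\mu_{k+1}-\mu_k=\tilde\mu_{k+1}-\tilde\mu_k$, inequality (11) yields

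$$
\|\Delta_{k+1}+\epsilon_k\|^2+w_\Sigma\sigma_{k+1}\le\rho^2\big(\|\Delta_k+\epsilon_k\|^2+w_\Sigma\sigma_k\big)+w_\Sigma\big(\|\tilde\mu_{k+1}\|+k_2\|\tilde\mu_k\|\big)\|\epsilon_k\| .
$$

Expand the squares and discard $(\rho^2-1)\|\epsilon_k\|^2\le0$. The cross terms total at most $2S\|\epsilon_k\|$. With (16), we obtain

$$
V_{k+1}\le\rho^2V_k+C_1S\|\epsilon_k\|,\qquad C_1=2+2(1+\kappa)(1+k_1)(1+k_2).
$$

Moreover, $V_0\le\|\Delta_0\|(\|\Delta_0\|+w_\Sigma\|\tilde\mu_0\|)\le C_1S\|\Delta_0\|$. Iterating and using $\|\Delta_k\|^2\le V_k$ proves (14). $\square$

**Proof of Theorem 1.** Apply Proposition 1 to $x_k=F^k(x)$, so that $\epsilon_k=0$. Taking square roots in (14) and summing gives $S\le\sqrt{C_1S\|\Delta_0\|}/(1-\rho)$. Hence $S\le C_1\|\Delta_0\|/(1-\rho)^2$. Substituting this into (14) gives

$$
\|\Delta_k\|\le\frac{C_1\rho^k}{1-\rho}\|\Delta_0\| .
$$

This holds for every $k$, since $N$ is arbitrary. The iterates therefore converge, their limit is a fixed point by continuity, and summing the tail gives (7).

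At a fixed point $x$, every active row has $B_i(x)=0$ because $\alpha_i<1$. Thus $\mu(x)^\top(x'-x)\ge0$ for all $x'\in\mathcal C$. For two fixed points, the last term in (11) is therefore nonpositive. Since $pc_W<1$, the two points coincide. $\square$

**Proof of Theorem 2.** The choice of $M$ and the identity $\frac{1+\zeta}{1-\zeta}=\kappa\frac{1+\alpha}{1-\alpha}$ give

$$
(1-\zeta)I\preceq(1-\alpha)M\preceq(1+\alpha)M\preceq(1+\zeta)I. \tag{17}
$$

In particular, $(1-\alpha^2)M\prec2I$, so $Q\succ0$.

Put $\delta=x'-x$, $\delta^+=F_t(x')-F_t(x)$, $\phi=\Phi_t(x')-\Phi_t(x)$, and $v=\delta^+-\alpha\delta$. With common retention, $F_t(x)-\alpha x$ is the projection of $\Phi_t(x)-\alpha x$ onto $(1-\alpha)\mathcal C$ in the norm $\|\cdot\|_M$. Firm nonexpansiveness gives $v^\top M(\phi-\delta^+)\ge0$. Since $2v^\top M\phi\le\|Mv\|^2+c^2\|\delta\|^2$,

$$
(1-c^2-\zeta^2)\|\delta\|^2\le\|Mv\|^2-2v^\top M\delta^++(1-\zeta^2)\|\delta\|^2 .
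$$

Write $\delta=a+b$ and $\delta^+=a-b$, so that $v=(1-\alpha)a-(1+\alpha)b$. The right-hand side becomes

$$
a^\top\big[((1-\alpha)M-I)^2-\zeta^2I\big]a+b^\top\big[((1+\alpha)M-I)^2-\zeta^2I\big]b+4a^\top Qb .
$$

The first two terms are nonpositive by (17). The third equals $\|\delta\|_Q^2-\|\delta^+\|_Q^2$, which proves (9). $\square$

## Appendix C. Proof of the Dynamic Regret Bounds

Let $\delta_t=x_t^j-x_t^{\rm o}$. Subtracting the two plant equations cancels $d_t$ and gives

$$
\sqrt{\underline w}\,\|u_t^j-u_t^{\rm o}\|\le\|\delta_{t+1}\|+\Big(L_f+L_g\max_{u\in\mathcal U}\|u\|\Big)\|\delta_t\| .
$$

It therefore suffices to bound $\sum_{t\le T}\|\delta_t\|$. Each of the two trajectories stays in $\mathcal C$ and satisfies $x_{t+1}=F_t(x_t)+\epsilon_t$, with $\epsilon_t=0$ for the oracle. By Lemma 1 and (10),

$$
\sum_{t<T}\|\epsilon_t\|=O(E_0+\Omega_T),\qquad \sum_{t<T}\nu_t\le L(\Pi_T+\Omega_T). \tag{18}
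$$

**Proof of Theorem 3(i).** Choose $N\ge1$ with $4(N+1)\sqrt{C_1}\,\rho^N\le1$. For either trajectory, put $R_t=\|F_t(x_t)-x_t\|$. For $t\ge N$, put

$$
\mathcal E_t=\sum_{k=t-N}^{t-1}\big(\|\epsilon_k\|+N\nu_k\big).
$$

Apply Proposition 1 to the frozen map $F_t$ and the points $x_{t-N},\dots,x_t$. Since $\|F_t(x_k)-F_k(x_k)\|\le\sum_{l=k}^{t-1}\nu_l$, the errors in this window sum to at most $\mathcal E_t$, and $S\le\sum_{k=t-N}^tR_k+2\mathcal E_t$. At the last point of the window, (14) gives

$$
R_t\le\sqrt{C_1}\,\rho^NS+\sqrt{C_1S\mathcal E_t}\le\frac{S}{2(N+1)}+C_1(N+1)\mathcal E_t .
$$

With $C_2=C_1(N+1)+1$, it follows that

$$
R_t\le\frac1{2(N+1)}\sum_{k=t-N}^tR_k+C_2\mathcal E_t .
$$

Sum this over $N\le t\le T$, and use $R_t\le\operatorname{diam}\mathcal C$ for $t<N$. Each $R_k$ appears at most $N+1$ times on the right, so

$$
\sum_{t\le T}R_t\le2N\operatorname{diam}\mathcal C+2NC_2\sum_{t<T}\big(\|\epsilon_t\|+N\nu_t\big).
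$$

Inequality (7) with $k=0$ gives $\|x_t-x_t^*\|\le C_1R_t/(1-\rho)^2$. The point $x_t^*$ is the same for both trajectories. The triangle inequality and (18) complete the proof. $\square$

**Proof of Theorem 3(ii).** We use the trajectory comparison of [8] in the norm $\|\cdot\|_Q$. By (9), all the $F_t$ are contractions in this norm with a common factor $q<1$. Hence $\|\delta_{t+1}\|_Q\le q\|\delta_t\|_Q+\|\epsilon_t\|_Q$. Since $\delta_0=0$,

$$
\sum_{t\le T}\|\delta_t\|_Q\le\frac1{1-q}\sum_{t<T}\|\epsilon_t\|_Q ,
$$

and (18) gives the claim. $\square$

## Appendix D. Construction of the Lower Bounds

We first show that a periodic orbit with a neutral direction produces linear regret. We then exhibit such an orbit in each case of Theorem 4.

Let $\mathcal C$ be a simplex whose barriers $B_0,\dots,B_n$ are its barycentric coordinates, so that $\sum_iB_i=1$. Let $\mathcal I_t$ be nonempty proper subsets of $\{0,\dots,n\}$, and let $Z_t$ be $n\times n$ matrices, both of period two. Define

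$$
K_t=WH_{\mathcal I_t}^\top\big(H_{\mathcal I_t}WH_{\mathcal I_t}^\top\big)^{-1},\qquad
J_t=(I-K_tH_{\mathcal I_t})Z_t+K_t\operatorname{diag}(\alpha_i)_{i\in\mathcal I_t}H_{\mathcal I_t}.
$$

Thus $J_t$ is the branch Jacobian of [8] when the nominal Jacobian is $Z_t$.

**Lemma 3 (A neutral cycle causes linear regret).** Suppose that $\|Z_t\|\le c_*$ and that the products $J_t\cdots J_k$, $t\ge k$, are uniformly bounded. Suppose also that there are vectors $\xi_t$ of period two and a vector $q_0$ with

$$
\xi_{t+1}^\top J_t=\xi_t^\top,\qquad H_{\mathcal I_0}q_0=0,\qquad \xi_1^\top q_0=1 .
$$

Then the conclusion of Theorem 4 holds with a controller and a cost of period two. They are time invariant if $\mathcal I_t$, $Z_t$, and $\xi_t$ are constant.

**Proof.** *The orbit.* For $x\in\mathcal C$, the feasible successors in (3) are the points $y$ with

$$
B_i(y)=\alpha_iB_i(x)+\beta_i\Big(1-\sum_l\alpha_lB_l(x)\Big),
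$$

where $\beta$ is a probability vector. The factor in parentheses is positive. At most $n$ rows can therefore be active, and they are independent.

Taking $\beta$ uniform on the complement of $\mathcal I_t$ defines an affine self-map of $\mathcal C$. By Brouwer's theorem, these maps have an orbit $\bar x_t$ of period two, which can be taken constant if $\mathcal I_t$ is constant. The transition from $\bar x_t$ to $\bar x_{t+1}$ has active set exactly $\mathcal I_t$.

*The problem.* Let $m_t$ be the vector with entries $\|b_i\|$, $i\in\mathcal I_t$. Changing the signs of all $\xi_t$ and of $q_0$ if necessary, assume $\xi_1^\top K_0m_0\ge0$. Extend $q_t$ with period two, taking $q_1=q_0$ in the constant case and $q_1=0$ otherwise.

For $c=c_*$, set $\psi=0$. For $c>c_*$, set $\psi(z)=\eta z^2(z_*-z)^2/z_*^3$ on $[0,z_*]$ and $\psi=0$ elsewhere. Here $z_*>0$ is fixed below, and $\eta\in(0,1]$ satisfies $\eta\|\xi_t\|\|q_t\|\le c-c_*$. The function $\psi$ is $C^1$ and $\eta$-Lipschitz, and $0\le\psi\le z_*$.

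For an interior point $x_0$ near $\bar x_0$, define

$$
z_t(x)=\xi_t^\top(x-\bar x_t)-\xi_0^\top(x_0-\bar x_0),
$$

$$
\Phi_t(x)=\bar x_{t+1}-WH_{\mathcal I_t}^\top\mathbf 1+Z_t(x-\bar x_t)+\psi(z_t(x))\,q_t .
$$

Each $\Phi_t$ is $c$-Lipschitz. Take $f_{\rm d}=0$, $g=W^{1/2}$, $\pi_t=g^{-1}\Phi_t$, $\ell_t(x,u)=\xi_t^\top x$, and a constant disturbance. Let $\mathcal U$ be a box large enough to be inactive whenever $E_0\le1$.

Use $\Lambda=(1-\theta)I$, $s_{{\rm n},t}=0$, $\omega_t=0$, and $e_0=E_0\xi_1/\|\xi_1\|$. Then $e_t=\theta^te_0$. The margins are $r_{i,t}^j=\iota^j\|b_i\|\theta^tE_0$, where $\iota^{\rm b}=1$ and $\iota^{\rm r}=0$.

*The local dynamics.* At $x=\bar x_t$, with zero margin and without the $\psi$ term, the point $\bar x_{t+1}$ satisfies the KKT conditions. Its multipliers equal one on $\mathcal I_t$, and the other rows are slack. The same active set therefore persists while $\delta_t=x_t-\bar x_t$, the value of $\psi$, and the margins stay below a fixed tolerance. In that range, solving the active equalities gives

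$$
\delta_{t+1}=J_t\delta_t+\psi(z_t)q_t+\theta^tE_0\Big(\frac{\xi_1}{\|\xi_1\|}+\iota^jK_tm_t\Big), \tag{19}
$$

where $z_t=z_t(x_t)$. The oracle obeys (19) with $E_0=0$. Multiplying by $\xi_{t+1}^\top$ gives the scalar recursion

$$
z_{t+1}=z_t+(\xi_{t+1}^\top q_t)\,\psi(z_t)+\theta^tE_0a_t^j,\qquad z_0=0. \tag{20}
$$

The numbers $a_t^j$ have period two, do not depend on $\theta$ or $E_0$, and satisfy $a_0^j\ge\|\xi_1\|>0$. Fix $\theta\in(0,\min_i\alpha_i)$ so small that $a_0^j+\theta a_1^j>0$ for both filters.

*Validity for all times.* Consider the solution of (19). The factor $\xi_{t+1}^\top q_t$ is zero or one, and it is one for even $t$. Put

$$
\Psi_t=\sum_{k<t}(\xi_{k+1}^\top q_k)\psi(z_k),\qquad \bar a=E_0\sum_{k\ge0}\theta^k|a_k^j| .
$$

Then $z_t\ge\Psi_t-\bar a$. Once $\Psi_t\ge z_*+\bar a$, we have $\psi(z_t)=0$ and $\Psi_t$ stops increasing. Hence $\Psi_t\le2z_*+\bar a$ for all $t$.

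The forcing in (19) is therefore summable. Since the products of the $J_t$ are bounded, $\sup_t\|\delta_t\|=O(\|\delta_0\|+z_*+E_0)$. Fix $\|\delta_0\|$ and $z_*$ sufficiently small. For all small $E_0$, the tolerance is then never exceeded, so by induction (19) describes the actual closed loop. In particular, the QPs are feasible. The initialization condition of the robustified filter also holds for small $E_0$, because $x_0$ is interior.

*The regret.* For the oracle, (20) gives $z_t\equiv0$. Thus $\operatorname{Reg}_j(T)=\sum_{t<T}z_t$, with $z_t$ evaluated along the robust trajectory. By (20),

$$
z_t\to z_\infty=\lim_{t\to\infty}\Psi_t+E_0\,\frac{a_0^j+\theta a_1^j}{1-\theta^2}>0 ,
$$

so $\operatorname{Reg}_j(T)/T\to z_\infty$. Convergence of $\Psi_t$ forces $\psi(z_\infty)=0$. If $c>c_*$, this implies $z_\infty\ge z_*$, and $z_*$ does not depend on $E_0$. $\square$

**Proof of Theorem 4.** We verify the hypotheses of Lemma 3. Any two independent vectors can serve as $b_0,b_1$. Indeed, extend them to a basis $b_0,\dots,b_{n-1}$, and set $B_i(x)=b_i^\top x$ for $i<n$ and $B_n=1-\sum_{i<n}B_i$.

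Let $\varphi_1,\varphi_2$ be orthonormal eigenvectors of $W$ for $\bar w$ and $\underline w$, respectively. For $\tau\in[0,1)$, define

$$
v_t=\sqrt{\tfrac{1+\tau}2}\,\varphi_1+(-1)^t\sqrt{\tfrac{1-\tau}2}\,\varphi_2,\qquad n_t=\frac{W^{-1}v_t}{v_t^\top W^{-1}v_t}.
$$

The unit vectors $v_0,v_1$ are independent, and direct calculation gives

$$
v_t^\top v_{t+1}=\tau,\qquad \|v_{t+1}-\tau v_t\|=\sqrt{1-\tau^2},\qquad n_t^\top v_t=1,\qquad n_t^\top v_{t+1}=\frac{\tau-\gamma}{1-\tau\gamma}.
$$

If $n_t$ is the only active normal, the corresponding gain is $Wn_t/(n_t^\top Wn_t)=v_t$.

*Case A.* Take $\tau=\gamma$, so that $n_0^\top v_1=0$. Set $b_0=n_0$, $\mathcal I_t=\{0\}$, and $Z_t=(v_1-\gamma v_0)v_1^\top$. Then $\|Z_t\|=\sqrt{1-\gamma^2}$ and

$$
J_t=J=v_1v_1^\top+\alpha v_0n_0^\top .
$$

The range of $J$ lies in the span of $v_0,v_1$. On this span, $Jv_1=v_1$ and $Jv_0=\gamma v_1+\alpha v_0$. The powers of $J$ are therefore bounded. The remaining hypotheses hold with $\xi_t=v_1+\frac{\alpha\gamma}{1-\alpha}n_0$ and $q_0=v_1$.

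*Case B.* Take $\tau=\zeta$, so that $n_t^\top v_{t+1}=\alpha$. Set $b_0=n_0$, $b_1=n_1$, $\mathcal I_t=\{t\bmod2\}$, and $Z_t=(v_{t+1}-\zeta v_t)v_t^\top$. Then $\|Z_t\|=\sqrt{1-\zeta^2}$ and

$$
J_t=(v_{t+1}-\alpha v_t)v_t^\top+\alpha v_tn_t^\top .
$$

The range again lies in the span of $v_0,v_1$. From the basis $(v_t,v_{t+1})$ to the basis $(v_{t+1},v_{t+2})$, the matrix of $J_t$ is

$$
\begin{pmatrix}1&\zeta\\0&-\alpha(\zeta-\alpha)\end{pmatrix}.
$$

Its powers are bounded because $|\alpha(\zeta-\alpha)|<1$. Take $\xi_t=v_t+\frac{\alpha\zeta}{1-\alpha^2}n_t$. Then $\xi_{t+1}^\top v_t=\zeta/(1-\alpha^2)$ and $\xi_{t+1}^\top(v_{t+1}-\alpha v_t)=1$. Hence $\xi_{t+1}^\top J_t=\xi_t^\top$, and $q_0=v_1-\alpha v_0$ satisfies the remaining hypotheses.

*Case C.* Give row $1$ the retention factor $\alpha'$ and every other row the factor $\alpha$. Set

$$
b_0=\varphi_1,\qquad b_1=\frac{1-\alpha^2}{\alpha(\alpha-\alpha')}\varphi_1+\varphi_2,\qquad \mathcal I_0=\{0\},\qquad \mathcal I_1=\{1,\dots,n\},\qquad Z_t=0 .
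$$

Then $J_0=\alpha\varphi_1\varphi_1^\top$, and $b_i^\top J_1=\alpha_ib_i^\top$ for $i\ge1$. Since $\sum_ib_i=0$,

$$
J_1^\top\varphi_1=\alpha b_0+(\alpha-\alpha')b_1=\alpha^{-1}\varphi_1+(\alpha-\alpha')\varphi_2 .
$$

It follows that $J_0J_1J_0=J_0$, so all the products are bounded. The remaining hypotheses hold with $\xi_0=\varphi_1$, $\xi_1=J_1^\top\varphi_1$, and $q_0=\varphi_2/(\alpha-\alpha')$. $\square$
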